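# Short Proofs of Certified Bounds and Inapproximability for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng et al. (2018) proved two theorems on the robustness of ReLU networks. The first says that the minimum $\ell_1$ adversarial distortion is NP-hard to approximate within $(1-o(1))\ln n$, where $n$ counts neurons. The second, which they call their main theorem, encloses the output of a network between two explicit affine functions. We give elementary proofs of both. (1) The affine bounds follow from one exact identity for the ReLU and one telescoping sum, with no relaxation of the activation. (2) The hardness theorem follows from the NP-hardness of exact vertex cover, with neither the PCP theorem nor the inapproximability of set cover. The same reduction covers every $\ell_p$ norm and exponentially large ratios, using one hidden layer with weights in $\{0,\pm1\}$.

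## 1 Introduction

Small changes to an input can alter the decision of a neural network (Szegedy et al., 2014). The robustness of a network at a point $x_0$ is therefore measured by the distance $r_0$ from $x_0$ to the inputs that receive a different decision. An attack bounds $r_0$ from above, and a certificate bounds it from below.

Weng et al. (2018) showed both how to obtain a certificate quickly and why its quality cannot be guaranteed. Their Theorem 3.5 supplies the affine bounds behind the algorithm Fast-Lin, and is proved by relaxing the network one layer at a time. Their Theorem 3.1 is the hardness result, and rests on the optimal inapproximability of SET-COVER. We reprove both theorems under the same numbers. Our contributions are:

- **A shorter proof of the affine bounds** (Theorem 3.5). We write each ReLU exactly as a multiple of its shifted input. The network then equals the Fast-Lin formula with the true shifts inserted, and the two bounds are that formula with the extreme shifts inserted. This streamlines an argument of Liu et al. (2019).
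- **An elementary proof of hardness** (Theorem 3.1). The original reduction measures the size of a cover by the *distance* from $x_0$, so it needs a gap between cover sizes. We let the *network* measure the size of the cover. A difference of one in cover size then gives an arbitrarily large gap in distance.

## 2 Background and related work

### 2.1 Exact verification

Katz et al. (2017) showed that verifying ReLU networks is NP-complete, and Sälzer and Lange (2022) repaired and sharpened their proof. Soltanalian (2026) gives exact encodings of MAX-E3SAT and MAX-CUT as maxima of shallow networks over the unit cube. These results include input constraints in the instance. To get a large gap in $r_0$, one must also control the network far outside the region that encodes the solutions.

### 2.2 Deriving linear bounds

Weng et al. (2018) enclose each uncertain ReLU between two parallel lines and substitute these lines backwards through the network. Zhang et al. (2018) allow the two slopes to differ. The Fast-Lin bounds also arise from LP duality (Wong and Kolter, 2018) and from zonotopes (Singh et al., 2018). Salman et al. (2019) relate these approaches.

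The shortest earlier derivation we know is that of Liu et al. (2019, Sections 3.1–3.2). They start from the two parallel lines, introduce a bounded additive error after each activation, and expand the network into matrix products. Zhu et al. (2020) likewise interpret Fast-Lin as a linear network with perturbed layers. The idea of treating the nonlinearity as a bounded perturbation belongs to these works, and we use it.

### 2.3 Hardness of approximation

The proof of Weng et al. (2018) invokes the SET-COVER theorem of Dinur and Steurer (2014), and hence the PCP theorem. Artelt et al. (2025) obtain exponential inapproximability for a related penalized objective, for regressors with discrete inputs.

Two papers are closest to our reduction. Froese et al. (2025) prove that it is NP-hard to decide whether a network with one hidden layer is positive anywhere. Their preprint goes from DENSEST-CUT to a signed cut problem, and then decomposes each input into cut vectors. Froese et al. (2026) encode MULTICOLORED-CLIQUE in the global maximum of such a network using spike and penalty functions, which also gives parameterized hardness. Hardness of approximating $r_0$ within large ratios can be deduced from either result, so we do not claim that phenomenon as new. What we add is a direct reduction whose analysis takes a few lines.

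## 3 Hardness and guarantees for ReLU networks

**Overview of the results.** Section 3.1 states the hardness theorem, Section 3.2 fixes notation, and Section 3.3 states the affine bounds. Complete proofs are in Appendices A–C. Throughout, $\sigma(z)=\max(z,0)$, applied coordinatewise, and $B_p(x_0,\epsilon)$ is the closed $\ell_p$ ball.

### 3.1 Approximating the minimum distortion is hard even with an exponential ratio

Let $F:\mathbb R^d\to\mathbb R$ be a ReLU network with $n$ hidden neurons and $F(x_0)\le0$. Put
$$r_0=\inf\{\|x-x_0\|_p : F(x)>0\}.$$
An *$\alpha$-approximation* is a number $\beta$ with $r_0/\alpha\le\beta\le r_0$. Weng et al. also formulate approximation as a gap problem (Definition A.1). We treat both forms.

**Theorem 3.1.** *Fix $p\in[1,\infty]$, and let $\alpha(n)$ be a positive integer computable in time polynomial in $n$. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm computes an $\alpha(n)$-approximation of $r_0$ or solves the $\alpha(n)$-gap problem. This holds even for networks with one hidden layer, weights in $\{0,\pm1\}$, integer biases of magnitude $O(n\alpha(n))$, and $0<r_0<\infty$.*

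The case $p=1$, $\alpha(n)=n$ already implies the original theorem. One may also take $\alpha(n)=2^n$. Since the number of neurons in our reduction is linear, the time bound $2^{o(n^c)}$, $c<1$, in Corollary 3.2 of Weng et al. improves as well.

**Corollary 3.2.** *An algorithm for either task of Theorem 3.1 running in time $2^{o(n)}$ would refute the Exponential Time Hypothesis (ETH).*

### 3.2 Networks and activation patterns

An $m$-layer network $f:\mathbb R^{n_0}\to\mathbb R^{n_m}$ is given by
$$z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(k+1)}=W^{(k+1)}\sigma(z^{(k)})+b^{(k+1)},\qquad f(x)=z^{(m)}.$$
As in Weng et al. (2018), we are given vectors with $l^{(k)}\le z^{(k)}\le u^{(k)}$ for all $x\in B_p(x_0,\epsilon)$ and $1\le k<m$. Neuron $r$ of layer $k$ is *active* if $l^{(k)}_r\ge0$, *inactive* if $u^{(k)}_r\le0$, and *uncertain* if $l^{(k)}_r<0<u^{(k)}_r$. If both bounds are zero, either of the first two labels may be used.

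### 3.3 Fast-Lin: certified bounds via shifted inputs

#### 3.3.1 The output bounds

The next two definitions are those of Weng et al. (2018).

**Definition 3.3** ($A^{(k)},T^{(k)},H^{(k)}$). Let $D^{(0)}=I$. For $1\le k<m$, let $D^{(k)}$ be diagonal, with $r$-th entry $1$, $0$ or $u^{(k)}_r/(u^{(k)}_r-l^{(k)}_r)$ according as neuron $r$ is active, inactive or uncertain. Set
$$A^{(m)}=I,\qquad A^{(k)}=A^{(k+1)}W^{(k+1)}D^{(k)}\quad(0\le k<m).$$
For an uncertain neuron $r$, put $T^{(k)}_{r,j}=l^{(k)}_r$ if $A^{(k)}_{j,r}>0$, and put $H^{(k)}_{r,j}=l^{(k)}_r$ if $A^{(k)}_{j,r}<0$. All other entries of $T^{(k)}$ and $H^{(k)}$ are zero.

**Definition 3.4** ($f^U,f^L$). For each output $j$, let
$$f^U_j(x)=A^{(0)}_{j,:}x+b^{(m)}_j+\sum_{k=1}^{m-1}A^{(k)}_{j,:}\big(b^{(k)}-T^{(k)}_{:,j}\big),$$
and define $f^L_j$ by the same formula with $H$ in place of $T$.

**Theorem 3.5** (Explicit bounds). *For every output $j$ and every $x\in B_p(x_0,\epsilon)$,*
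$$f^L_j(x)\le f_j(x)\le f^U_j(x).$$

The proof is in Appendix B. The closed form used by Fast-Lin follows from it (Appendix C).

**Corollary 3.6** (Closed form). *Let $1/p+1/q=1$. For every $j$ and every $x\in B_p(x_0,\epsilon)$,*
$$f^L_j(x_0)-\epsilon\|A^{(0)}_{j,:}\|_q\ \le\ f_j(x)\ \le\ f^U_j(x_0)+\epsilon\|A^{(0)}_{j,:}\|_q.$$

Applied to the first $k$ layers, for $k=1,2,\dots$ in turn, this corollary also produces valid vectors $l^{(k)},u^{(k)}$. The case $k=1$ needs no earlier bounds.

#### 3.3.2 Discussion

The proof rests on the identity
$$\sigma(z)=\frac{u}{u-l}\Big(z-\min\Big(z,\frac lu z\Big)\Big)\qquad(l<0<u),$$
which is an instance of positive homogeneity. It replaces both the two bounding lines and the error variable that Liu et al. derive from them. Moreover, the shift enters *before* the slope, exactly where a bias enters. Its coefficient in the output is therefore $A^{(k)}$ itself, and $T^{(k)}$ and $H^{(k)}$ simply select endpoints of its range. An error placed after the slope needs a second family of coefficient matrices, which must then be converted to those of Definition 3.3.

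## 4 Comparison of proofs

| Result | Argument | Ingredients |
|---|---|---|
| Bounds | Weng et al. (2018) | Two bounding lines; backward induction through equivalent networks, once for each bound |
| Bounds | Liu et al. (2019) | Two bounding lines; error variables; expansion with separate coefficients for biases and errors; choice of signs |
| Bounds | **Appendix B** | One identity; one telescoping sum; choice of signs |
| Hardness | Weng et al. (2018) | PCP theorem; optimal SET-COVER gap; threshold, maximum and minimum gadgets |
| Hardness | Via Froese et al. (2025) | DENSEST-CUT; reduction to signed cuts; decomposition of inputs into cut vectors |
| Hardness | **Appendix A** | Exact VERTEX-COVER; one rounding step |

The two gains differ in size. For Theorem 3.5 the best earlier argument was already short, and we remove steps from it while keeping its underlying idea. For Theorem 3.1 all the deep machinery of the original proof disappears, and no intermediate problem takes its place.

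## 5 Conclusions

Both theorems of Weng et al. (2018) have proofs of a few lines. The Fast-Lin bounds are the extreme cases of an exact formula for the network. The hardness of approximating the minimum distortion needs no theory of inapproximability, because a network can itself check the size of a solution.

## A Hardness

### A.1 Definitions

**Definition A.1** ($\alpha$-gap problem). The input is a network $F$, a point $x_0$ with $F(x_0)\le0$, and a radius $\rho$. The task is to tell apart the following cases:

- (I) $F>0$ somewhere on $B_p(x_0,\rho)$.
- (II) $F\le0$ everywhere on $B_p(x_0,\alpha\rho)$.

**Definition A.2** (VERTEX-COVER). Given a graph $(V,E)$ and an integer $K$, decide whether some set of at most $K$ vertices meets every edge.

This problem is NP-hard (Karp, 1972), and that is the only outside result used for Theorem 3.1. We assume $1\le K<|E|$, since all other instances are trivial.

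### A.2 Proof of Theorem 3.1

Put $n=2|V|+|E|+1$, $\rho=3K$ and $R=\alpha(n)\rho+1$. For $y\in\mathbb R^V$ and $t\in\mathbb R$, define
$$h(y)=\sum_{v\in V}\big[\sigma(y_v)-\sigma(y_v-1)\big]+\sum_{vw\in E}\sigma(3-y_v-y_w),$$
$$F(y,t)=K+1-h(y)+\sigma(t-R).$$
The bracket is the standard way to clip $y_v$ to $[0,1]$. Thus $h$ charges for chosen vertices and penalizes uncovered edges.

The network $F$ has one hidden layer of $n$ neurons, has weights and biases as in the theorem, and can be written down in polynomial time. Take $x_0=(0,0)$. Since $F(0,0)=K+1-3|E|<0$ and $F(0,R+3|E|)=K+1>0$, we have $0<r_0<\infty$.

**Claim A.3** (Completeness). *If there is a cover $C$ with $|C|\le K$, then $F>0$ at a point of norm at most $\rho$.*

*Proof.* Let $y$ equal $3$ on $C$ and $0$ elsewhere. Every edge term vanishes, so $h(y)=|C|$ and $F(y,0)\ge1$. Also $\|(y,0)\|_p\le\|y\|_1\le3K$. ∎

**Claim A.4** (Soundness). *If every cover has more than $K$ vertices, then $F>0$ only at points of norm greater than $R$.*

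*Proof.* Given any $y\in\mathbb R^V$, select all vertices with $y_v\ge1$. Each contributes $1$ to $h(y)$. Then select one endpoint of each edge that these vertices miss. Each such edge contributes more than $1$ to $h(y)$, because $y_v+y_w<2$. All other brackets and edge terms are nonnegative, so we have selected a cover of size at most $h(y)$. Hence $h(y)\ge K+1$, and $F(y,t)\le\sigma(t-R)$, which is positive only if $t>R$. ∎

By the two claims, yes-instances fall in case (I) and no-instances in case (II). Moreover, an $\alpha(n)$-approximation $\beta$ satisfies $\beta\le r_0\le\rho$ on yes-instances, and $\beta\ge R/\alpha(n)>\rho$ on no-instances. An algorithm for either task therefore decides VERTEX-COVER. ∎

*Remark.* Restricting inputs to the unit cube does not help. With $M=R+3|E|$, all the points exhibited above lie in $[0,M]^{|V|+1}$. The network $x\mapsto F(Mx)/M$ has the same weights as $F$, while its biases and all distances are divided by $M$.

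### A.3 Proof of Corollary 3.2

ETH asserts that, for some $\delta>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$. It implies that VERTEX-COVER has no $2^{o(|V|+|E|)}$ time algorithm (Impagliazzo et al., 2001; see Cygan et al., 2015, Chapter 14). Since $n=2|V|+|E|+1$, a $2^{o(n)}$ time algorithm for either task would give one. ∎

## B Proof of Theorem 3.5

Fix $x\in B_p(x_0,\epsilon)$. To an uncertain neuron with input $z\in[l,u]$, assign the shift
$$s=\min(z,\ lz/u).$$
Both arguments of the minimum are at least $l$, and they are not both positive, so $l\le s\le0$. Also
$$z-s=\max\Big(0,\frac{u-l}{u}\,z\Big)=\frac{u-l}{u}\,\sigma(z).$$
Assign the shift $0$ to all other neurons. Then $\sigma(z^{(k)})=D^{(k)}(z^{(k)}-s^{(k)})$ for $1\le k<m$.

Multiplying this equation by $A^{(k+1)}W^{(k+1)}$ gives
$$A^{(k+1)}\big(z^{(k+1)}-b^{(k+1)}\big)=A^{(k)}\big(z^{(k)}-b^{(k)}\big)+A^{(k)}\big(b^{(k)}-s^{(k)}\big).$$
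Sum over $k$. Since $A^{(m)}=I$ and $A^{(1)}(z^{(1)}-b^{(1)})=A^{(0)}x$, the sum telescopes to
$$f(x)=A^{(0)}x+b^{(m)}+\sum_{k=1}^{m-1}A^{(k)}\big(b^{(k)}-s^{(k)}\big).\tag{1}$$

For an uncertain neuron, $A^{(k)}_{j,r}s^{(k)}_r$ lies between the numbers $0$ and $A^{(k)}_{j,r}l^{(k)}_r$. By Definition 3.3, the smaller of these is $A^{(k)}_{j,r}T^{(k)}_{r,j}$ and the larger is $A^{(k)}_{j,r}H^{(k)}_{r,j}$. For every other neuron, the entries of $s$, $T$ and $H$ are all zero. Comparing row $j$ of (1) with Definition 3.4, term by term, gives $f^L_j(x)\le f_j(x)\le f^U_j(x)$. ∎

## C Proof of Corollary 3.6

Both $f^U_j(x)-f^U_j(x_0)$ and $f^L_j(x)-f^L_j(x_0)$ equal $A^{(0)}_{j,:}(x-x_0)$. By Hölder's inequality, this has absolute value at most $\epsilon\|A^{(0)}_{j,:}\|_q$. Now apply Theorem 3.5. ∎
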